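\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\calp}{\mathcal{P}}
\newcommand{\reg}{\mathsf{Regret}}
\newcommand{\opt}{\mathsf{Opt}}
\newcommand{\alg}{\mathsf{Alg}}
\newcommand{\cost}{\mathsf{Cost}}

\title{Instance-Optimal Online Bidding under\\ Strict Return-on-Spend and Budget Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auto-bidder buys ad impressions in a sequence of truthful auctions. It must maximize value without ever breaking the advertiser's return-on-spend (RoS) target or budget. For $T$ i.i.d.\ queries, Feng, Padmanabhan, and Wang achieved this with regret $O(\sqrt T\log T)$.

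Under the same assumptions and feedback, we give a deterministic algorithm whose regret adapts to the unknown query distribution. The regret is always $O(\sqrt T)$. For every distribution, it is $O(\log T)$ at almost every RoS target and budget. Both rates follow from one explicit integral of the distribution, which we also prove to be a lower bound. In particular, for second-price auctions and a budget that does not bind, our regret is optimal up to constants \emph{for each distribution separately}, even among algorithms that know the distribution and see the prices before bidding.

The algorithm builds a reserve of constraint slack and later spends it. It does so cheaply by running gradient descent inside shrinking intervals of dual variables, which it finds by a backtracking search.
\end{abstract}

\section{Introduction}

Many advertisers leave their bids to an auto-bidder, and give it only two limits. The budget caps total payment. The return-on-spend (RoS) target puts a floor on the ratio of total value to total payment. The auto-bidder should collect as much value as these limits allow, although it learns about the market only from the outcomes of its own bids.

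We work in the model of Feng, Padmanabhan, and Wang~\cite{FPW}. There are $T$ i.i.d.\ queries, each sold by a truthful auction, and the budget is $\rho T$. Both constraints must hold in every outcome. Assuming that truthful bidding has expected surplus $\beta>0$, their main theorem gives regret $O(\sqrt T\log T)$ against the best bids in hindsight.

That bound has the same order for all distributions. We ask how much regret a given distribution actually forces, and whether one algorithm can attain this amount without knowing the distribution.

\subsection{Results and Techniques}

Let $G(\lambda)$ be the expected one-round slack of the binding constraint when the bid is set by the dual variable $\lambda$. The answer is governed by
\[
\Gamma(T)=\int_0^\infty\min\Big\{\sqrt T,\frac1{|G(\lambda)|}\Big\}\frac{d\lambda}{(1+\lambda)^2}\ \in[1,\sqrt T].
\]
A second parameter $\Delta\ge0$, independent of $T$, measures how far the two constraints are from being tied. For a given distribution it vanishes at only one budget. Section~\ref{sec:prelim} has the definitions.

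\begin{theorem}[Informal; see Theorems~\ref{thm:main} and~\ref{thm:lower2} and Corollary~\ref{cor:rates}]
Algorithm~\ref{alg:main} knows only $T$ and $\rho$, and never violates either constraint. For every distribution with $\beta>0$, its regret is $O(\Gamma(T)+\min\{\sqrt T,1/\Delta\})$. Moreover:
\begin{enumerate}
\item This bound is always $O(\sqrt T)$.
\item For every distribution, it is $O(\log T)$ at almost every RoS target and budget. For finitely supported second-price instances it is generically $O(1)$.
\item Suppose that $\Delta>0$ and that a noise condition holds. Then any bids that satisfy the binding constraint after every round have regret $\Omega(\Gamma(T))-O(1)$, even if they are chosen with knowledge of the future.
\end{enumerate}
\end{theorem}

For the RoS constraint, the noise condition holds in all second-price auctions, and every strictly feasible online algorithm satisfies the constraint after every round. So when the budget is slack, the theorem determines the order of the optimal regret for every second-price instance with $\beta>0$.

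The optimality claim has two limits. When the budget binds, the comparison is with \emph{paced} algorithms, which, like ours, spend at most $\rho t$ by time $t$. At the one budget where $\Delta=0$, we prove only the $O(\sqrt T)$ bound. As in~\cite{FPW}, we treat $\beta$ and $\rho$ as constants. Our numerical constants are large and have not been optimized.

We reach the theorem in three steps. Algorithm~\ref{alg:ctrl} handles one constraint approximately. Algorithm~\ref{alg:ros} makes the RoS constraint strict. Algorithms~\ref{alg:sched} and~\ref{alg:main} add the budget.

The main difficulty lies in the first step. To bid near the optimal dual variable $\lambda^*$ without running out of slack, the bidder needs a reserve of order $\sqrt T$. Collecting it by truthful bidding, or leaving it unspent, can cost order $\sqrt T$. So the reserve must be collected and spent using dual variables close to $\lambda^*$, while $\lambda^*$ is still being learned.

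We move a reserve of order $4^i$ using an interval of dual variables whose endpoints have expected slack at least $4^{-i}$ in absolute value. The cost is the size of the reserve times the width of the interval, and these costs sum to $O(\Gamma(T))$. Certifying the intervals with high probability would introduce logarithms. We therefore allow each test a constant error probability. The search undoes its mistakes by backtracking, and the bidder falls back on older intervals whenever the reserve strays from its planned path.

\subsection{Related Work}

The algorithm of~\cite{FPW} builds on dual mirror descent for budgets~\cite{BLM}. Later work has mostly broadened the setting. Balseiro et al.~\cite{Field} obtain $O(\sqrt T)$ regret and $O(\sqrt T)$ RoS violation for loosely coupled pacing systems under regularity assumptions. Lucier et al.~\cite{LPSZ} satisfy both constraints in every outcome and prove welfare guarantees, with stationary regret of order $T^{7/8}$. Non-truthful auctions and general constraints are treated in~\cite{CCK,AFZ,CSCM}, with regret bounds of order $\sqrt T$ or larger. Vaze and Sinha~\cite{VS} show that a strict RoS constraint rules out sublinear regret uniformly over all distributions, so some dependence on a parameter such as $\beta$ is needed.

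The closest fast rates are those of Chen et al.~\cite{OLPR} for online linear programming with replenishment. They allow many resources, but the reward and consumption of each order are visible before the decision. With a separate algorithm for each case, they obtain $\widetilde O(\sqrt T)$ regret in general, $O(\log T)$ for non-degenerate finite support, and $O(\log^2T)$ for non-degenerate continuous support. They also give an $\Omega(\sqrt T)$ instance. The plan of accumulating a reserve and then converting it appears in their work. In the bidding problem we obtain $O(\sqrt T)$, $O(1)$, and $O(\log T)$ in the analogous cases, with one algorithm that does not see prices in advance. Our bounds also cover the distributions between these cases.

Replenishment is also studied by Kumar and Kleinberg~\cite{KK22} for finitely many arms, and by Chiefari, Stradi, and Marchesi~\cite{CSM} for fully observed requests. The latter pause their dual updates while a resource recovers. Feng et al.~\cite[Section 4]{FPW} had suggested such pausing for RoS, without a regret bound. We use it to make our constraints strict. Distribution-dependent rates are also known for the multisecretary problem~\cite{AG,Bray,BKK}.

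Our search borrows backtracking from noisy binary search~\cite{FRPU,KK07} and its use in stochastic optimization~\cite{VSZ}. Measuring difficulty by the width of the region where a derivative is small follows Zhu et al.~\cite{ZCDL}. The monotone multipliers in our lower bound are the usual duals of prefix constraints, as in directional water-filling~\cite{Ozel}.

\section{Preliminaries}\label{sec:prelim}

The queries $(v_t,x_t,p_t)$, $t=1,\dots,T$, are drawn independently from an unknown distribution $\calp$. The value $v_t$ lies in $[0,1]$. The allocation $x_t:[0,\infty)\to[0,1]$ is nondecreasing, and the payment
\[
p_t(b)=b\,x_t(b)-\int_0^b x_t(y)\,dy
\]
takes values in $[0,1]$. Thus the auction is truthful: for each $u\ge0$, the bid $b=u$ maximizes $u\,x_t(b)-p_t(b)$. The bidder sees $v_t$, bids $b_t$, and then observes only $x_t(b_t)$ and $p_t(b_t)$.

We normalize the RoS target to $1$. We take $\rho\in(0,1]$, since the budget is vacuous for $\rho\ge1$. Write
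\[
f_t(b)=v_tx_t(b),\qquad g^\R_t(b)=f_t(b)-p_t(b),\qquad g^\B_t(b)=\rho-p_t(b).
\]
Both \emph{slacks} $g^\R_t,g^\B_t$ lie in $[-1,1]$. The problem is
\begin{equation}\label{eq:problem}
\text{maximize }\sum_{t=1}^T f_t(b_t)\quad\text{subject to}\quad\sum_{t=1}^T g^j_t(b_t)\ge0\ \text{ for } j\in\{\R,\B\}.
\end{equation}
The \emph{RoS-only problem} omits $j=\B$. Bids are \emph{prefix-feasible for $j$} if $\sum_{t\le n}g^j_t(b_t)\ge0$ for every $n\le T$.

Each constraint has a \emph{safe bid}, namely $v_t$ for $\R$ and $0$ for $\B$. Its slack $s^j_t$ is nonnegative and has mean $\beta_j$, where $\beta_\R=\beta:=\E[g^\R_t(v_t)]$ and $\beta_\B=\rho$. As in~\cite{FPW}, we assume throughout that $\beta>0$.

\paragraph{Analysis setup.}
Let $\opt$ be the supremum in the problem under consideration, for the realized queries. The regret is $\reg(\alg)=\E[\opt-\sum_t f_t(b_t)]$. In the proofs, $O(\cdot)$ hides absolute constants, and $O_{\beta,\rho}(\cdot)$ hides factors polynomial in $1/\beta$ and $1/\rho$.

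Our algorithms assign each round to a subroutine before looking at its query. We may therefore imagine that each subroutine reads from its own infinite i.i.d.\ stream of queries. This does not change the law of the input. It lets us speak of a subroutine's full run even when only part of that run is executed.

\paragraph{Dual functions.}
Fix a constraint $j$. For $\lambda>0$, truthfulness shows that $f_t+\lambda g^j_t$ is maximized at the bid $b^j_t(\lambda)$, where
\[
b^\R_t(\lambda)=v_t(1+1/\lambda),\qquad b^\B_t(\lambda)=v_t/\lambda .
\]
Let $g^j_t[\lambda]$ be the slack of this bid. For $\lambda\ge0$, let $\phi^j_t(\lambda)=\sup_b\{f_t(b)+\lambda g^j_t(b)\}$. This function is convex and $1$-Lipschitz, and $g^j_t[\lambda]$ is a subgradient. Hence $g^j_t[\cdot]$ is nondecreasing, and
\begin{equation}\label{eq:basic}
\phi^j_t(\lambda)=\phi^j_t(0)+\int_0^\lambda g^j_t[y]\,dy,\qquad \phi^j_t(\lambda)\ge\lambda s^j_t,\qquad g^j_t[\lambda]\ge s^j_t-1/\lambda .
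\end{equation}
The two inequalities come from comparison with the safe bid.

Put $D_j(\lambda)=\E\phi^j_t(\lambda)$ and $G_j(\lambda)=\E g^j_t[\lambda]$. Since $D_j(0)\le1$ and $D_j(\lambda)\ge\lambda\beta_j$, the function $D_j$ has a minimizer $\lambda_j^*\le1/\beta_j$. Let $V_j=D_j(\lambda^*_j)\in[0,1]$. Bids that satisfy constraint $j$ earn at most $\sum_t\phi^j_t(\lambda^*_j)$, so
\begin{equation}\label{eq:weak}
\E[\opt]\le TV_j\quad\text{whenever constraint $j$ is imposed.}
\end{equation}

\begin{proposition}\label{prop:order}
Either $V_\R\le V_\B\le\rho$ or $\rho\le V_\B\le V_\R$. Moreover, $V_\B=\rho$ if and only if $V_\R=\rho$.
\end{proposition}

The proof is in Appendix~\ref{app:dual}. Define the \emph{binding} constraint $j^*$ to be $\R$ if $V_\R\le\rho$, and $\B$ otherwise. Then $V_{j^*}=\min\{V_\R,V_\B\}$. With $1/0=\infty$, set
\[
\Gamma_j=\int_0^\infty\min\Big\{\sqrt T,\frac1{|G_j(\lambda)|}\Big\}\frac{d\lambda}{(1+\lambda)^2},\qquad
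\Delta=|V_\B-\rho|,\qquad \Lambda=\min\{\sqrt T,1/\Delta\},
\]
and write $\Gamma=\Gamma(T)=\Gamma_{j^*}$. Both $\Gamma_j$ and $\Lambda$ lie in $[1,\sqrt T]$. Since $V_\R$ does not depend on $\rho$, we have $\Delta=0$ only at the budget $\rho=V_\R$.

\section{Bidding Under One Approximate Constraint}\label{sec:ctrl}

In this section we fix one constraint $j$ and build a \emph{controller} for it. We drop the index $j$ from $g$, $G$, $D$, $V$, and $\lambda^*$.

\paragraph{Choosing the bid.}
In each step the controller plays an action $z_t\in[0,1]$ and records a feedback $X_t\in[-1,1]$, as follows.
\begin{itemize}
\item For $0<z<1$, it bids $b_t(\lambda)$ with $\lambda=z/(1-z)$, and $X_t$ is the observed slack.
\item For $z=0$, it bids $b_t(1/T)$ and records $X_t=-1$.
\item For $z=1$, it makes the safe bid and records $X_t=1$.
\end{itemize}
The true slack therefore satisfies
\begin{equation}\label{eq:true}
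g_t(b_t)\ge X_t-\mathbf 1\{z_t=1\}.
\end{equation}

Let $d(z)$ be the expected feedback of action $z$, and let $F(z)$ be its expected value. The function $d$ is nondecreasing, with $d(0)=-1$ and $d(1)=1$. A change of variables gives
\[
\Gamma_j=\int_0^1\min\{\sqrt T,1/|d(z)|\}\,dz .
\]
Put $z^*=\lambda^*/(1+\lambda^*)$ and $c(z)=(z-z^*)d(z)$. Since $G(\lambda)$ is a subgradient of $D$ and $\lambda^*\le1/\beta_j$ is a minimizer,
\begin{equation}\label{eq:c}
c(z)\ge0\ \text{ for all }z,\qquad c(1)\ge\beta_j/2 .
\end{equation}
The next fact, proved in Appendix~\ref{app:dual}, expresses lost value in terms of $d$ and $c$.

\begin{proposition}\label{prop:value}
For all $z\in[0,1]$, we have $|V-F(z)-\lambda^*d(z)|\le 9c(z)/\beta_j^2+1/T$.
\end{proposition}

It thus suffices to control the \emph{balance} and the \emph{cost},
\[
S_n=\sum_{t\le n}X_t,\qquad \cost_n=\sum_{t\le n}(z_t-z^*)X_t .
\]

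\paragraph{Moving the balance.}
The controller works at levels $i=1,\dots,L$, with parameters
\[
K=200,\qquad \varepsilon_i=4^{-i},\qquad h_i=K4^i,\qquad n_i=K16^i,\qquad N_i=2100\,n_i .
\]
Here $L\ge0$ is the largest integer with $2\sum_{i=1}^LN_i\le T$. The controller first ascends through the levels, finding an interval $I_i$ of actions at each. It then descends and reuses these intervals. An epoch at level $i$ moves the balance to about $300h_i$.

To do this it runs gradient descent on the deviation $y$ of the balance from a straight path. For an interval $J=[l,u]$, let $\zeta_J(y)$ equal $u$ for $y\le-h_i$, equal $l$ for $y\ge h_i$, and interpolate linearly in between.

\begin{algorithm}[ht]
\caption{Controller for one constraint, with horizon $T$}\label{alg:ctrl}
\begin{algorithmic}[1]
\State If $L=0$, play $z=1$ in all $T$ steps and stop.
\State Start a stack containing the single interval $I_0=[0,1]$.
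\For{$i=1,\dots,L$} \Comment{Ascending epochs}
\State Run \textsc{Refine}$(i)$, then \textsc{Steer}$(i,n)$, with $n$ chosen so that the epoch has $N_i$ steps.
\EndFor
\For{$i=L,\dots,1$} \Comment{Descending epochs}
\State Run \textsc{Steer}$(i,n)$ with $n=N_i$, increased by $T-2\sum_{k=1}^LN_k$ if $i=L$.
\EndFor
\Statex
\Procedure{Refine}{$i$}
\For{each of $65$ equally spaced points $z$ of $I_{i-1}$, endpoints included}
\State Play $z$ until this test's feedback sum has absolute value $\ge h_i$, or for $n_i/2$ steps.
\State Label $z$ by $+$ if the sum is $\ge h_i$, by $-$ if it is $\le-h_i$, and by $0$ otherwise.
\EndFor
\If{the left endpoint has label $-$ and the right endpoint has label $+$}
\State Let $u$ be the leftmost $+$ point and $l$ the rightmost $-$ point below $u$. Push $[l,u]$.
\Else
\State Pop the stack.
\EndIf
\State Let $I_i$ be the interval now on top of the stack.
\EndProcedure
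\Statex
\Procedure{Steer}{$i,n$}
\State Set $y=0$, $m=0$, and $\kappa=(300h_i-S)/n$, where $S$ is the current balance.
\For{$n$ steps}
\State Let $J_m$ be the smallest interval containing $I_{i-m},\dots,I_i$.
\State Play $\zeta_{J_m}(y)$, record the feedback $X$, and set $y\gets y+X-\kappa$.
\State If $m<i$ and $|y|>\theta_m:=\big(2-\frac1{m+2}\big)h_i$, set $m\gets m+1$.
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

Since $n_i/2\ge h_i$, the points $0$ and $1$ always get the labels $-$ and $+$. So $[0,1]$ is never popped, and the algorithm is well defined. We call $m$ the \emph{stage} of a call to \textsc{Steer}.

\subsection{Analysis of Algorithm~\ref{alg:ctrl}}

\begin{theorem}\label{thm:ctrl}
Algorithm~\ref{alg:ctrl} has the following properties.
\begin{enumerate}
\item[(a)] On every input and for all $n\le T$, $S_n\ge-O(1)$ and $|S_n|=O(1+\sqrt{\min\{n,T-n\}})$.
\item[(b)] On every input and for all $n\le T$, $\cost_n\le O(\sqrt n)$.
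\item[(c)] On i.i.d.\ inputs, $\E\sum_{t\le T}c(z_t)=\E[\cost_T]=O(\Gamma_j)$.
\end{enumerate}
\end{theorem}

If $L=0$, then $T$ is bounded by an absolute constant and the theorem is immediate. For the rest of the section we assume $L\ge1$. A call to \textsc{Refine}$(i)$ takes at most $33n_i$ steps, and $T-2\sum_{k\le L}N_k<32N_L$. Hence every call \textsc{Steer}$(i,n)$ has
\begin{equation}\label{eq:n}
2000\,n_i\le n\le33N_i .
\end{equation}

\subsection{Bound on the Balance of Algorithm~\ref{alg:ctrl}}

\begin{lemma}\label{lem:tube}
Consider a call \textsc{Steer}$(i,n)$ with $|\kappa|\le\varepsilon_i/2$. Each stage $m\ge1$ begins with $|y|\le\theta_{m-1}+2$, and $|y|\le2h_i$ throughout the call.
\end{lemma}
\begin{proof}
A step changes $y$ by at most $2$. For $1\le m\le i$, we have $\theta_m-\theta_{m-1}=h_i/((m+1)(m+2))>2$. By induction, stage $m\ge1$ begins with $|y|\le\theta_{m-1}+2\le\theta_m$. It follows that $|y|\le\theta_m+2\le2h_i$ during any stage $m<i$.

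In stage $i$ we have $J_i=[0,1]$. The feedback is then $-1$ when $y\ge h_i$ and $+1$ when $y\le-h_i$. So $|y|$ decreases whenever it is at least $h_i$, and it stays at most $2h_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ctrl}(a)]
We show by induction over epochs that every call \textsc{Steer}$(i,n)$ starts with
\begin{equation}\label{eq:start}
n|\kappa|=|300h_i-S|\le1000h_i .
\end{equation}
By~\eqref{eq:n}, this gives $|\kappa|\le\varepsilon_i/2$. By Lemma~\ref{lem:tube}, the balance then stays within $2h_i$ of the straight path to $300h_i$, and it ends in $[298h_i,302h_i]$.

During \textsc{Refine}$(i)$ the balance moves by at most $65(h_i+1)\le66h_i$. So in the first epoch, $|S|\le66h_1$ until \textsc{Steer} starts. A later ascending epoch begins with $S\in[74h_i,76h_i]$, and so $S\in[8h_i,142h_i]$ until \textsc{Steer} starts. A descending epoch begins with $S\in[298h_i,1208h_i]$. In each case~\eqref{eq:start} holds.

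These ranges show that always $S\ge-68h_1$, and that $|S|=O(h_i)$ at level $i$. Finally, a step $t$ at level $i\ge2$ has $\min\{t,T-t\}\ge N_{i-1}$, while $h_i=O(\sqrt{N_{i-1}})$.
\end{proof}

\subsection{Bound on the Cost of Algorithm~\ref{alg:ctrl}}

For an interval $J$, let $r(J)=\max_{z\in J}|z-z^*|$, and put $r_i=r(I_i)$. Let $w_i$ be the length of the interval $\{z:|d(z)|<4\varepsilon_i\}$, so that $w_0=1$.

Call $[l,u]$ \emph{$i$-valid} if $d(l)\le-\varepsilon_i$ and $d(u)\ge\varepsilon_i$. Such an interval contains $z^*$ and is $(i+1)$-valid. Every interval containing it is also $i$-valid. Let $a_i$ be the least $a\ge0$ for which $I_{i-a}$ is $(i-a)$-valid. It exists because $I_0$ is $0$-valid.

The first lemma shows that the search recovers quickly from errors, and that its intervals shrink with the $w_i$.

\begin{lemma}\label{lem:search}
For $0\le i\le L$ and $a\ge0$,
\[
\Pr(a_i=a)\le10^{-9a}\qquad\text{and}\qquad \|r_i\|_2:=(\E r_i^2)^{1/2}\le2\sum_{k=0}^i8^{-(i-k)}w_k .
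\]
\end{lemma}
\begin{proof}
\emph{Tests.} Call a test of $z$ at level $i$ \emph{correct} if
\[
d(z)\ge4\varepsilon_i\ \Rightarrow\ \text{label }+\ \Rightarrow\ d(z)\ge\varepsilon_i,
\qquad
d(z)\le-4\varepsilon_i\ \Rightarrow\ \text{label }-\ \Rightarrow\ d(z)\le-\varepsilon_i .
\]
Since $\varepsilon_in_i/2=h_i/2$, the test is correct if all its centered partial sums are below $h_i/2$ in absolute value. By Hoeffding's maximal inequality, this fails with probability at most $2e^{-h_i^2/(4n_i)}=2e^{-50}$.

Call level $i$ \emph{faulty} if one of its tests is incorrect. Given the past, this has probability at most $\delta:=130e^{-50}<10^{-19}$. A level that is not faulty is \emph{productive} if it pushes, and \emph{corrective} if it pops.

\emph{Recovery.} Let $e_i$ count the intervals on the stack after level $i$ that are not $i$-valid. The stack is nested, so $e_i=0$ exactly when $I_i$ is $i$-valid. There are three cases.
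\begin{itemize}
\item At a faulty level, $e_i\le e_{i-1}+1$.
\item At a productive level the new interval is $i$-valid, so $e_i=0$.
\item At a corrective level the popped interval was not $(i-1)$-valid. Otherwise, as $\varepsilon_{i-1}=4\varepsilon_i$, its endpoints would have been labeled $-$ and $+$. So $e_i\le e_{i-1}-1$.
\end{itemize}
In particular $e_i\le a_i$. If $a_i=a\ge1$, then $e_{i-a}=0$ and $e_k>0$ for $i-a<k\le i$. None of these $a$ levels is productive, and more than half are faulty. A union bound gives $\Pr(a_i=a)\le(2\sqrt\delta)^a\le10^{-9a}$.

\emph{Shrinking.} At a productive level, the tested points strictly between $l$ and $u$ have label $0$, and hence $|d|<4\varepsilon_i$. Also $z^*\in I_i$. Therefore
\[
r_i\le|I_i|\le w_i+2|I_{i-1}|/64\le w_i+r_{i-1}/16 .
\]
At an arbitrary level, a push gives $r_i\le r_{i-1}$. A pop gives $r_i\le r_{i-1}+|I_i|\le129r_{i-1}$, since each stack entry has at least $1/64$ of the length of the entry beneath it.

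Let $U_{k,i}$ count the faulty levels among $k+1,\dots,i$. By the three cases above, at most $e_k+U_{k,i}$ of these levels are corrective. So at most $e_k+2U_{k,i}$ are not productive. With $A=16\cdot129$, unrolling the recursion gives
\[
r_i\le\sum_{k=0}^i w_k\,16^{-(i-k)}A^{e_k+2U_{k,i}} .
\]
We have $\E A^{2e_k}\le\sum_{a\ge0}(10^{-9}A^2)^a\le2$. Given the history through level $k$, the expectation of $A^{4U_{k,i}}$ is at most $(1+\delta A^4)^{i-k}\le2^{i-k}$. Thus $\|A^{e_k+2U_{k,i}}\|_2\le2\cdot2^{i-k}$. Minkowski's inequality completes the proof.
\end{proof}

Next we bound the cost of a call to \textsc{Steer} by the radius of its widest interval, and show that it rarely falls back far.

\begin{lemma}\label{lem:steer}
Let $M$ be the final stage of a call \textsc{Steer}$(i,n)$.
\begin{enumerate}
\item[(a)] On every input, each initial segment of the call has cost at most $O(h_i\,r(J_M))$.
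\item[(b)] On i.i.d.\ inputs, $\Pr(M\ge m)=O(64^{-m})$ for all $m\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $h=h_i$ and $r=r(J_M)$.

(a) Let $\Psi_J(y)=\int_0^y(\zeta_J(s)-z^*)\,ds$. For $J\subseteq J_M$, the function $\zeta_J$ is $(r/h)$-Lipschitz. A step from $y$ to $y'=y+X-\kappa$ with action $z=\zeta_J(y)$ has $|y'-y|\le2$, so
\[
(z-z^*)X\le\Psi_J(y')-\Psi_J(y)+2r/h+r|\kappa| .
\]
The $\Psi$ terms telescope within each stage. At a change of stage, $|y|\le2h$ and $J_m\subseteq J_{m+1}$ give
\[
|\Psi_{J_{m+1}}(y)-\Psi_{J_m}(y)|\le2h(|J_{m+1}|-|J_m|).
\]
These errors sum to at most $4hr$. The initial value of $\Psi$ is $0$, and its last value is at most $2hr$. So the cost is at most $6hr+2rn/h+rn|\kappa|$. This is $O(hr)$ by~\eqref{eq:n} and~\eqref{eq:start}.

(b) It suffices to show $\Pr(M>m)=O(64^{-m})$ for $1\le m<i$. Let $q=\lceil m/2\rceil$. By Lemma~\ref{lem:search}, the event $a_{i-q}\le m-q$ fails with probability at most $2\cdot10^{-9m/2}$. The event is determined before the call starts, so we may condition on a history in which it holds. Then some $I_k$ with $i-m\le k\le i-q$ is $k$-valid, and hence $J_m$ is $(i-q)$-valid.

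Put $\eta=\varepsilon_{i-q}/12\le1/12$. In stage $m$, whenever $y\ge h$, the left endpoint of $J_m$ is played. The expected increment of $y$ is then at most $-\varepsilon_{i-q}+\varepsilon_i/2\le-6\eta$.

Let $\psi(s)=e^{s_+}-1-s_+$, where $s_+=\max\{s,0\}$. For $|\xi|\le2\eta$, Taylor's theorem gives
\[
\psi(s+\xi)\le\psi(s)+(e^{s_+}-1)\xi+3\eta^2e^{s_+}.
\]
Apply this with $s=\eta(y-\theta_{m-1})$, noting that $s>0$ implies $y\ge h$. In each step of stage $m$, the expected increment of $\psi(s)$ is at most
\[
-6\eta^2(e^{s_+}-1)+3\eta^2e^{s_+}\le3\eta^2 .
\]
By Lemma~\ref{lem:tube}, the stage begins with $\psi(s)\le\psi(2\eta)\le1$. By optional stopping and Markov's inequality, the probability that it ends with $y>\theta_m$ is at most
\[
\frac{1+3\eta^2n}{\psi(\eta(\theta_m-\theta_{m-1}))}\le\frac{O(4^m)}{\psi\big(2^m/((m+1)(m+2))\big)}=O(64^{-m}).
\]
Here we used $\eta^2n=O(16^q)$ and $\eta h=4^qK/12\ge2^m$. The case $y<-\theta_m$ is symmetric.
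\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ctrl}(b) and (c)]
A test plays one point of $I_{i-1}$ and moves the balance by at most $h_i+1$. So every initial segment of \textsc{Refine}$(i)$ costs at most $66h_ir_{i-1}$. With Lemma~\ref{lem:steer}(a), every initial segment of a level-$i$ epoch costs at most $O(h_i)$. Each level has two epochs, and a level $i\ge2$ reached by step $n$ has $N_{i-1}\le n$. Summing a geometric series proves (b).

For (c), the equality is the tower rule. For a call to \textsc{Steer} at level $i$, Cauchy--Schwarz and Lemma~\ref{lem:steer}(b) give
\[
\E\,r(J_M)\le\sum_{m=0}^i\E[r_{i-m}\mathbf 1\{M\ge m\}]\le O(1)\sum_{m=0}^i8^{-m}\|r_{i-m}\|_2 .
\]
Summing over all epochs, including the tests, and then using Lemma~\ref{lem:search}, we obtain
\[
\E[\cost_T]\le O(1)\sum_{i=1}^L4^i\sum_{m=0}^i8^{-m}\|r_{i-m}\|_2\le O(1)\sum_{i=0}^L4^i\|r_i\|_2\le O(1)\sum_{k=0}^L4^kw_k .
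\]
Finally, since $4^L\le\sqrt T$,
\[
\sum_{k=0}^L4^kw_k=\int_0^1\sum_{k=0}^L4^k\,\mathbf 1\Big\{4^k<\frac4{|d(z)|}\Big\}\,dz\le\frac43\int_0^1\min\Big\{\sqrt T,\frac4{|d(z)|}\Big\}\,dz\le\frac{16}3\Gamma_j .\qedhere
\]
\end{proof}

\section{Bidding Optimally Under a Strict RoS Constraint}\label{sec:ros}

The controller can overdraw its slack in the first epoch and through the action $z=1$. We cover such deficits by pausing it and bidding truthfully. This section concerns the RoS-only problem.

\begin{algorithm}[ht]
\caption{Bidding under a strict RoS constraint}\label{alg:ros}
\begin{algorithmic}[1]
\State Start Algorithm~\ref{alg:ctrl} for constraint $\R$ with horizon $T$.
\For{$t=1,\dots,T$}
\State Let $Q=\sum_{s<t}g^\R_s(b_s)$.
\State If $Q<1$, bid $v_t$ (a \emph{repair round}). Otherwise execute the next controller step.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm~\ref{alg:ros}}

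\begin{theorem}\label{thm:ros}
Algorithm~\ref{alg:ros} is prefix-feasible for $\R$ on every input. On i.i.d.\ inputs, its regret for the RoS-only problem is $O(\Gamma_\R/\beta^2)$.
\end{theorem}
\begin{proof}
A repair round does not decrease $Q$. A controller step starts with $Q\ge1$ and decreases it by at most $1$. This proves feasibility.

Continue the process past round $T$ until the controller has made $T$ steps. By Proposition~\ref{prop:value} and Theorem~\ref{thm:ctrl}, the expected value of these steps is at least
\[
TV_\R-\lambda^*_\R\,\E S_T-9\,\E[\cost_T]/\beta^2-1\ \ge\ TV_\R-O(\Gamma_\R/\beta^2).
\]
Let $H$ be the number of repair rounds in the continued process. At most $H$ controller steps fall after round $T$, and each is worth at most $1$. By~\eqref{eq:weak}, it remains to bound $\E H$.

Let $Y\ge0$ be the largest RoS deficit over all prefixes of the controller's own steps. By~\eqref{eq:true} and Theorem~\ref{thm:ctrl}(a), $Y\le O(1)+\#\{t:z_t=1\}$. By~\eqref{eq:c} and Theorem~\ref{thm:ctrl}(c), it follows that $\E Y=O(\Gamma_\R/\beta)$.

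Immediately after a repair round we have $Q<2$. So the total slack earned in repair rounds is at most $2+Y$. The event that a $k$th repair round occurs is independent of that round's query, so this total has expectation $\beta\,\E H$. Hence $\E H\le(2+\E Y)/\beta=O(\Gamma_\R/\beta^2)$.
\end{proof}

\subsection{A Matching Lower Bound}

An online algorithm that meets the RoS constraint at time $T$ on every input is prefix-feasible for $\R$. Indeed, any prefix may be followed by queries of value zero, which cannot repair a deficit. This remains true if the algorithm knows $\calp$ and sees each auction before bidding. We show that prefix-feasibility alone forces regret of order $\Gamma_\R$.

Some noise is needed, which we measure by
\[
\sigma_j=\inf_{\lambda>0}\E\,|g^j_t[\lambda]| .
\]
In a second-price auction, $g^\R_t[\lambda]=s^\R_t$ whenever $s^\R_t>0$. So $\sigma_\R\ge\beta>0$ holds automatically. If $\pi_t$ is the highest competing bid, we also have $\sigma_\B\ge\E\min\{\rho,|\rho-\pi_t|\}$. This is positive unless $\pi_t=\rho$ almost surely.

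For a fixed constraint $j$, write
\[
W_n(\lambda)=\sum_{t\le n}g^j_t[\lambda],\qquad \Phi_j(\lambda)=\sum_{t\le T}\phi^j_t(\lambda),\qquad \Phi_j^*=\inf_{\lambda\ge0}\Phi_j(\lambda)\in[0,T].
\]
We use two technical facts, proved in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:walk}
Let $W_0=0,W_1,\dots$ be the partial sums of i.i.d.\ variables $\xi_t\in[-1,1]$ with mean $\mu$ and $\E|\xi_t|\ge\sigma\ge0$. Then
\[
\E\Big[\min\{0,W_T\}-\min_{0\le n\le T}W_n\Big]\ge\frac{\sigma^2}{288}\min\Big\{\sqrt T,\frac1{|\mu|}\Big\}-2 .
\]
\end{proposition}

\begin{proposition}\label{prop:round}
If $\sum_ts^j_t>0$, the hindsight optimum under constraint $j$ alone is at least $\Phi^*_j-1$.
\end{proposition}

\begin{lemma}\label{lem:prefix}
Let the bids $b_t$ be prefix-feasible for $j$ almost surely. They may depend on all $T$ queries. Then
\[
\E\Big[\Phi^*_j-\sum_tf_t(b_t)\Big]\ge\sigma_j^2\Gamma_j/288-2 .
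\]
\end{lemma}
\begin{proof}
Fix the queries, and let $\tau(\lambda)$ be the smallest $n\in\{0,\dots,T\}$ that minimizes $W_n(\lambda)$. For $\lambda<\lambda'$, the difference $W_n(\lambda')-W_n(\lambda)$ is nondecreasing in $n$. Hence $\tau$ is nonincreasing.

Fix $U>0$. The set $\{\lambda\in(0,U):\tau(\lambda)\ge t\}$ is an initial segment of $(0,U)$; let $\lambda_t$ be its length. Then $\lambda_1\ge\dots\ge\lambda_T\ge0$. Summation by parts and prefix-feasibility give $\sum_t\lambda_tg^j_t(b_t)\ge0$. By~\eqref{eq:basic},
\[
\sum_tf_t(b_t)\le\sum_t\phi^j_t(\lambda_t)=\Phi_j(0)+\int_0^UW_{\tau(\lambda)}(\lambda)\,d\lambda .
\]
The integrand is nonpositive, so we may let $U\to\infty$. Since $W_T(\cdot)$ is nondecreasing, we also have $\Phi^*_j=\Phi_j(0)+\int_0^\infty\min\{0,W_T(\lambda)\}\,d\lambda$. Subtracting gives
\[
\Phi^*_j-\sum_tf_t(b_t)\ge\int_0^\infty\Big(\min\{0,W_T(\lambda)\}-\min_{0\le n\le T}W_n(\lambda)\Big)\,d\lambda .
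\]
This integrand is nonnegative, so the inequality survives if we multiply it by $(1+\lambda)^{-2}$. Now take expectations and apply Proposition~\ref{prop:walk} for each $\lambda$.
\end{proof}

\begin{theorem}\label{thm:lower1}
For the RoS-only problem, any bids that are almost surely prefix-feasible have regret at least $\sigma_\R^2\Gamma_\R/288-3-1/\beta$.
\end{theorem}
\begin{proof}
Since $s^\R_t\le1$, we have $\Pr(s^\R_t>0)\ge\beta$. By Proposition~\ref{prop:round},
\[
\E[\opt]\ge\E\Phi^*_\R-1-T(1-\beta)^T\ge\E\Phi^*_\R-1-1/\beta .
\]
Now apply Lemma~\ref{lem:prefix}.
\end{proof}

\section{Bidding Under RoS and Budget Constraints Together}\label{sec:both}

We now run one controller for each constraint. We first combine them with small violations, and then remove the violations by repair rounds.

\subsection{Two Approximate Constraints}

Since $g^\R_t-g^\B_t=f_t-\rho$, the accumulated RoS slack is the smaller one exactly when the value collected is below $\rho t$. We give each step to the controller whose constraint has less slack.

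\begin{algorithm}[ht]
\caption{Bidding under approximate RoS and budget constraints}\label{alg:sched}
\begin{algorithmic}[1]
\State Start two copies of Algorithm~\ref{alg:ctrl}, for $\R$ and for $\B$, each with horizon $T$. Set $E=0$.
\For{$T$ steps}
\State If $E<0$, execute the next step of controller $\R$. Otherwise execute that of controller $\B$.
\State Set $E\gets E+f-\rho$, where $f$ is the value just obtained.
\EndFor
\end{algorithmic}
\end{algorithm}

Let $E_j(n)$ be the sum of $f-\rho$ over the first $n$ steps in the full run of controller $j$. The following consequence of Theorem~\ref{thm:ctrl} is proved in Appendix~\ref{app:both}.

\begin{proposition}\label{prop:Z}
Let $Z_j=\max_{0\le n\le T}\{|E_j(n)-n(V_j-\rho)|-\Delta n/2\}\ge0$. Then $\E Z_j=O_{\beta,\rho}(\Lambda)$.
\end{proposition}

\begin{theorem}\label{thm:soft}
Algorithm~\ref{alg:sched} has expected value at least $TV_{j^*}-O_{\beta,\rho}(\Gamma+\Lambda)$. For each $j\in\{\R,\B\}$, its largest prefix deficit $Y_j=\max_{0\le n\le T}\{-\sum_{t\le n}g^j_t(b_t)\}$ satisfies $\E Y_j=O_{\beta,\rho}(\Gamma+\Lambda)$.
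\end{theorem}
\begin{proof}
Let $k_j(t)$ count the steps given to controller $j$ among the first $t$. After step $t$ we have $E=E_\R(k_\R(t))+E_\B(k_\B(t))$. Let $j'$ be the non-binding constraint, and put $N=k_{j'}(T)$ and $Z=Z_\R+Z_\B$.

\emph{The non-binding controller is rarely used.} Let $\chi=-1$ if $j^*=\R$, and $\chi=1$ otherwise. Proposition~\ref{prop:order} gives $\chi(V_j-\rho)\ge\Delta$ for both $j$. Hence
\begin{equation}\label{eq:drift}
\chi E_j(n)\ge\Delta n/2-Z_j\qquad\text{for both $j$ and all $n\le T$.}
\end{equation}
Step $t+1$ goes to $j'$ only if $\chi E\le0$, which forces $\Delta t/2\le Z$. For $\Delta>0$ we get $N\le1+2Z/\Delta$, and so $\sqrt N\le1+Z+1/\Delta$. Also $N\le T$ in all cases. By Proposition~\ref{prop:Z}, $\E\sqrt N=O_{\beta,\rho}(\Lambda)$.

\emph{Value.} Let $C$ be the sum of $c(z)$ over all executed steps, where each controller uses its own function $c$. As $c\ge0$, controller $j^*$ contributes $O(\Gamma)$ to $\E C$, by Theorem~\ref{thm:ctrl}(c). By the tower rule, controller $j'$ contributes the expectation of its $\cost_N$. This is at most $O(\E\sqrt N)$ by Theorem~\ref{thm:ctrl}(b). Thus $\E C=O_{\beta,\rho}(\Gamma+\Lambda)$.

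The two controllers stop after $T-N$ and $N$ steps. By Theorem~\ref{thm:ctrl}(a), both final balances $S^j$ are $O(1+\sqrt N)$. Summing Proposition~\ref{prop:value} over the executed steps shows that the expected value is at least
\[
TV_{j^*}-\sum_j\lambda^*_j\,\E S^j-\frac{9\,\E C}{\min\{\beta,\rho\}^2}-1\ \ge\ TV_{j^*}-O_{\beta,\rho}(\Gamma+\Lambda).
\]

\emph{Deficits.} We claim that for all $t$,
\begin{equation}\label{eq:cross}
E_\R(k_\R(t))\le1+Z\qquad\text{and}\qquad E_\B(k_\B(t))\ge-1-Z .
\end{equation}
Suppose $j^*=\R$. Then~\eqref{eq:drift} gives $E_\R(n)\le Z$ for all $n$. Just after a step of controller $\B$ we have $E\ge-1$, and so $E_\B(k_\B(t))\ge-1-Z$. This quantity starts at $0$ and does not change at other steps. If $j^*=\B$, then~\eqref{eq:drift} gives $E_\B(n)\ge-Z$, and we use that $E<1$ just after a step of controller $\R$. This proves~\eqref{eq:cross}.

Let $P_t$ be the sum, over the first $t$ steps, of the slack of the acting controller's own constraint. By~\eqref{eq:true} and Theorem~\ref{thm:ctrl}(a), $-P_t$ is at most $O(1)$ plus the number of executed steps with $z=1$. By~\eqref{eq:c}, that number is at most $2C/\min\{\beta,\rho\}$. The total RoS slack is $P_t+E_\B(k_\B(t))$, and the total budget slack is $P_t-E_\R(k_\R(t))$. So $Y_j\le O(1)+2C/\min\{\beta,\rho\}+Z$ for both $j$. Taking expectations finishes the proof.
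\end{proof}

\subsection{Two Strict Constraints}

\begin{algorithm}[ht]
\caption{Bidding under strict RoS and budget constraints}\label{alg:main}
\begin{algorithmic}[1]
\State Start Algorithm~\ref{alg:sched} with horizon $T$.
\For{$t=1,\dots,T$}
\State Let $Q_j=\sum_{s<t}g^j_s(b_s)$ for $j\in\{\R,\B\}$.
\If{$Q_\B<1$} bid $0$. \Comment{Budget repair}
\ElsIf{$Q_\R<1$} bid $v_t$. \Comment{RoS repair}
\Else{} execute the next step of Algorithm~\ref{alg:sched}.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We can now prove the main result.

\begin{theorem}\label{thm:main}
On every input, Algorithm~\ref{alg:main} is prefix-feasible for both constraints. For i.i.d.\ inputs from any distribution with $\beta>0$, its regret for problem~\eqref{eq:problem} is
\[
O_{\beta,\rho}\Big(\Gamma(T)+\min\{\sqrt T,1/\Delta\}\Big)\ \le\ O_{\beta,\rho}(\sqrt T).
\]
\end{theorem}
\begin{proof}
The bid $0$ decreases neither slack, and the bid $v_t$ does not decrease $Q_\R$. So a slack can decrease only when it is at least $1$. This proves feasibility.

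Continue the process until Algorithm~\ref{alg:sched} has made $T$ steps, and let $H_\R,H_\B$ count the two kinds of repair round. Just after an RoS repair we have $Q_\R<2$. So these rounds earn total RoS slack at most $2+Y_\R$. As in Theorem~\ref{thm:ros}, it follows that $\beta\,\E H_\R\le2+\E Y_\R$.

Just after a budget repair we have $Q_\B<2$. Each budget repair adds $\rho$ to $Q_\B$, and each RoS repair removes at most $1$. So $\rho H_\B\le2+Y_\B+H_\R$.

By Theorem~\ref{thm:soft}, $\E[H_\R+H_\B]=O_{\beta,\rho}(\Gamma+\Lambda)$. At most $H_\R+H_\B$ steps of Algorithm~\ref{alg:sched} fall after round $T$, and each is worth at most $1$. The value bound of Theorem~\ref{thm:soft} and~\eqref{eq:weak} now give the claim.
\end{proof}

The next two results are proved in Appendix~\ref{app:both}. Their constants may depend on the instance, but not on $T$.

\begin{theorem}\label{thm:lower2}
Suppose $\Delta>0$. There is a constant $C_0$ such that any bids that are almost surely prefix-feasible for $j^*$ have regret at least $\sigma_{j^*}^2\Gamma(T)/288-C_0$ for problem~\eqref{eq:problem}.

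If also $\sigma_{j^*}>0$, there is a constant $C_1$ such that, for all $T$,
\[
\reg(\text{Algorithm~\ref{alg:main}})\le C_1\big(1+\reg(\alg)\big)
\]
for every $\alg$ that satisfies both constraints and is prefix-feasible for $j^*$. For second-price auctions with $\rho>V_\R$, this covers every online algorithm that satisfies the constraints on all inputs.
\end{theorem}

To vary the RoS target, let $\calp_\alpha$ be $\calp$ with all values multiplied by $\alpha\in(0,1]$. Up to a scaling of the objective, this is the problem with target $1/\alpha$. We consider only those $\alpha$ for which $\calp_\alpha$ has $\beta>0$.

\begin{corollary}\label{cor:rates}
Algorithm~\ref{alg:main} has the following regret.
\begin{enumerate}
\item[(a)] For every $\calp$, almost every $\alpha$, and then almost every $\rho$, the regret on $\calp_\alpha$ is $O(\log T)$.
\item[(b)] Let $\calp$ be a finitely supported second-price instance. For all but finitely many $\alpha$, and then all but finitely many $\rho$, the regret on $\calp_\alpha$ is $O(1)$.
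\item[(c)] For the rate $\log T$, and for each rate $T^\gamma$ with $0<\gamma\le1/2$, there is a second-price instance on which the regret has exactly that order. No online algorithm that satisfies the constraints on all inputs has regret of smaller order on that instance.
\end{enumerate}
\end{corollary}

\appendix

\section{Proofs for the Dual Functions}\label{app:dual}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
Let $U(z)=\E\sup_b\{f_t(b)-zp_t(b)\}\ge0$. Then $D_\B(z)=U(z)+z\rho$ and $D_\R(\lambda)=(1+\lambda)U(\lambda/(1+\lambda))$. Consequently,
\[
D_\R(\lambda)-\rho=(1+\lambda)\Big(D_\B\Big(\frac\lambda{1+\lambda}\Big)-\rho\Big).
\]
If $V_\B\ge\rho$, the right side is at least $V_\B-\rho$ for all $\lambda$, so $V_\R\ge V_\B$.

Now suppose $V_\B\le\rho$. Since $U(1)=\beta>0$, we have $D_\B(z)>\rho$ for all $z\ge1$. So $\lambda^*_\B<1$. Choosing $\lambda$ with $\lambda/(1+\lambda)=\lambda^*_\B$ gives $V_\R-\rho\le V_\B-\rho$.

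If $V_\B=\rho$, both conclusions apply and $V_\R=\rho$. The converse holds because $V_\B$ lies between $V_\R$ and $\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
We use $1+\lambda^*\le2/\beta_j$ throughout. Let $0<z<1$ and $\lambda=z/(1-z)$. We have
\[
F(z)+\lambda^*d(z)\le D(\lambda^*)=V\le D(\lambda)=F(z)+\lambda d(z),
\]
and therefore
\[
0\le V-F(z)-\lambda^*d(z)\le(\lambda-\lambda^*)d(z)=(1+\lambda)(1+\lambda^*)c(z).
\]
If $\lambda\le3/\beta_j$, the right side is at most $8c(z)/\beta_j^2$. If $\lambda>3/\beta_j$, then~\eqref{eq:basic} gives $d(z)\ge2\beta_j/3$. Also $z-z^*=\frac1{1+\lambda^*}-\frac1{1+\lambda}\ge\beta_j/6$. In this case $V-F(z)-\lambda^*d(z)\le1\le9c(z)/\beta_j^2$.

For $z=1$, we have $|V-F(1)-\lambda^*|\le2/\beta_j\le4c(1)/\beta_j^2$ by~\eqref{eq:c}.

For $z=0$, we have $F(0)-\lambda^*\le V\le D(1/T)\le F(0)+1/T$. Hence $0\le V-F(0)+\lambda^*\le\lambda^*+1/T$. Finally, $\lambda^*=(1+\lambda^*)c(0)\le2c(0)/\beta_j$.
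\end{proof}

\section{Proofs for the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:walk}]
Kac's identity~\cite{Kac,Spitzer} states that, for i.i.d.\ integrable increments,
\[
\E\max_{0\le n\le T}(-W_n)=\sum_{n=1}^T\frac{\E(-W_n)_+}n .
\]
Put $m_n=\E|W_n|/n$, so that $\E(-W_n)_+/n=(m_n-\mu)/2$. The expectation in the proposition then equals $\frac12\sum_{n=1}^T(m_n-m_T)$. Each term is nonnegative by Jensen's inequality, because $W_T/T$ is the average of the sample means over all $n$-element subsets.

Let $k=\min\{\sqrt T,1/|\mu|\}\ge1$. Then $m_T\le|\mu|+1/\sqrt T\le2/k$. For independent uniform signs $\epsilon_t$, Khintchine's inequality~\cite{Szarek} states that $\E|\sum_t\epsilon_ty_t|\ge\|y\|_2/\sqrt2$. Symmetrization and $\|y\|_2\ge\|y\|_1/\sqrt n$ then give
\[
\E|W_n-n\mu|\ge\frac12\,\E\Big|\sum_{t\le n}\epsilon_t(\xi_t-\mu)\Big|\ge\sqrt{n/8}\;\E|\xi_1-\mu|\ge\sqrt{n/8}\,(\sigma-|\mu|).
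\]
So $m_n\ge\sigma/(3\sqrt n)-2/k$. For $n\le n_0:=\lfloor(\sigma k/24)^2\rfloor\le T$, it follows that $m_n-m_T\ge4/k$. The expectation is therefore at least $2n_0/k\ge\sigma^2k/288-2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Suppose first that $W_T(\lambda)\ge0$ for all $\lambda>0$. Then the bids $b^j_t(\lambda)$ are feasible and earn $\Phi_j(\lambda)-\lambda W_T(\lambda)\ge\Phi^*_j-\lambda T$. Let $\lambda\to0$.

Otherwise $W_T$ changes sign, since~\eqref{eq:basic} makes it positive for large $\lambda$. So for any $\eta>0$ there are $0<\lambda<\lambda'<\lambda+\eta$ with $W_T(\lambda)<0\le W_T(\lambda')$. Change the bids from $b^j_t(\lambda')$ to $b^j_t(\lambda)$ one round at a time. Since $\phi^j_t$ is $1$-Lipschitz, both bids satisfy $f_t+\lambda g^j_t\ge\phi^j_t(\lambda)-2\eta$. Hence the first infeasible sequence earns at least $\Phi^*_j-2\eta T$. The sequence just before it is feasible and earns at most $1$ less. Let $\eta\to0$.
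\end{proof}

\section{Proofs for the Two Constraints}\label{app:both}

\begin{proof}[Proof of Proposition~\ref{prop:Z}]
In the run of controller $j$, let $M^1,M^2,M^3$ be the martingales with increments
\[
f_t(b_t)-F(z_t),\qquad X_t-d(z_t),\qquad (z_t-z^*)(X_t-d(z_t)).
\]
All increments are at most $2$ in absolute value. Summing Proposition~\ref{prop:value} gives
\[
|E_j(n)-n(V_j-\rho)|\le|M^1_n|+\lambda^*_j|S_n-M^2_n|+\frac9{\beta_j^2}(\cost_n-M^3_n)+1 .
\]
By Theorem~\ref{thm:ctrl}(a) and (b), for $n\ge1$ this is at most $C(\sqrt n+\sum_{k=1}^3|M^k_n|)$ with $C=O(1/\beta_j^2)$. Put $a=\Delta/(8C)$. Then
\[
Z_j\le C\max_{0\le n\le T}(\sqrt n-an)+C\sum_{k=1}^3\max_{0\le n\le T}(|M^k_n|-an).
\]
The first maximum is at most $\min\{\sqrt T,1/(4a)\}$. By Doob's inequality, each of the others has expectation at most $4\sqrt T$.

If $a>0$, Hoeffding's lemma shows that $\exp(\frac a2(\pm M^k_n-an))$ is a supermartingale. So $\Pr(\max_n(|M^k_n|-an)\ge y)\le2e^{-ay/2}$, and the expectation is also at most $4/a$. Thus $\E Z_j=O_{\beta,\rho}(\min\{\sqrt T,1/\Delta\})$.
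\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower2}]
Let $j=j^*$. By enlarging $C_0$ we may assume $T\ge4/\Delta$. Consider the event that $\sum_ts^j_t\ge\beta_jT/2$ and that $|\Phi_j(\lambda)-TD_j(\lambda)|\le\Delta T/4$ at every point of a fixed finite $(\Delta/8)$-net of $[0,2/\beta_j]$. By Hoeffding's inequality, it fails with probability at most $C'e^{-c'T}$, where $C',c'>0$ depend only on $\beta_j$ and $\Delta$.

On this event,~\eqref{eq:basic} gives $\Phi_j(\lambda)>T\ge\Phi_j(0)$ for $\lambda>2/\beta_j$. So both $\Phi_j$ and $D_j$ are minimized in $[0,2/\beta_j]$. The Lipschitz property then yields $|\Phi^*_j-TV_j|\le\Delta T/2$. We claim that the other constraint does not change the optimum.
\begin{itemize}
\item Let $j=\R$. Every RoS-feasible sequence has payment at most its value. That value is at most $\Phi^*_\R\le T(V_\R+\Delta/2)\le\rho T$, so the budget holds.
\item Let $j=\B$. By Proposition~\ref{prop:round}, the budget-only optimum is at least $\rho T+\Delta T/2-1>\rho T$. Every budget-feasible sequence with value above $\rho T$ satisfies the RoS constraint.
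\end{itemize}
So $\opt\ge\Phi^*_j-1$ on the event, by Proposition~\ref{prop:round}. Hence $\E[\opt]\ge\E\Phi^*_j-1-C'Te^{-c'T}$. The last term is bounded in $T$, and Lemma~\ref{lem:prefix} gives the first claim.

The second claim follows from the first and Theorem~\ref{thm:main}, since $\Lambda\le1/\Delta$ and $\reg(\alg)\ge0$. Finally, $\rho>V_\R$ implies $j^*=\R$ and $\Delta>0$. Section~\ref{sec:ros} showed that the remaining hypotheses then hold for second-price auctions and strictly feasible online algorithms.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
In this proof, constants may depend on the instance. Let $d_j$ be the function $d$ for constraint $j$, and let $\omega_j(\varepsilon)$ be the length of $\{z\in(0,1):|d_j(z)|<\varepsilon\}$. Then
\begin{equation}\label{eq:layer}
\Gamma_j=1+\int_1^{\sqrt T}\omega_j(1/y)\,dy .
\end{equation}

(a) We use the following form of Lebesgue's differentiation theorem. Every finite Borel measure $\nu$ on the line satisfies $\nu([a-\varepsilon,a+\varepsilon])=O(\varepsilon)$ at almost every $a$.

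Let $\bar f(u)$ and $\bar p(u)$ be the expected value and payment of the bid $v/u$ under $\calp$. Under $\calp_\alpha$, the RoS action $z\in(0,1)$ places this bid with $u=z/\alpha$. So $d_\R(z)=\alpha\bar f(u)-\bar p(u)$. The bid is at least $\alpha v$, so $\alpha\bar f(u)\ge\beta$, where $\beta$ refers to $\calp_\alpha$.

Let $\nu_n$ be the image under $\bar p/\bar f$ of Lebesgue measure on $\{u\in(0,n):\bar f(u)>0\}$. For $\alpha>1/n$,
\[
\omega_\R(\varepsilon)\le\nu_n([\alpha-\varepsilon/\beta,\alpha+\varepsilon/\beta]).
\]
Taking a countable union over $n$, we get $\omega_\R(\varepsilon)=O(\varepsilon)$ for almost every $\alpha$.

Now fix $\alpha$. On $(0,1)$, the function $\rho-d_\B(z)$ does not depend on $\rho$. The same argument applied to its image measure gives $\omega_\B(\varepsilon)=O(\varepsilon)$ for almost every $\rho$. Also $\Delta>0$ unless $\rho=V_\R$. Now~\eqref{eq:layer} and Theorem~\ref{thm:main} give regret $O(\log T)$.

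(b) Here $\bar p/\bar f$ takes finitely many values. For each $\alpha$, so does $\rho-d_\B$ on $(0,1)$. If $\alpha$ and $\rho$ avoid these respective values, then $|d_\R|$ and $|d_\B|$ are bounded away from zero. If also $\rho\ne V_\R$, then $\Gamma+\Lambda=O(1)$.

(c) Take $\rho=1$ and a constant value $v\le1/2$, so that $V_\R<\rho$. By Theorems~\ref{thm:main} and~\ref{thm:lower2}, it suffices to choose the highest competing bid $\pi$ so that $\beta>0$ and $\Gamma_\R$ has the required order. We have $d_\R(z)=\E[(v-\pi)\mathbf 1\{\pi\le v/z\}]$ for almost every $z$.
\begin{itemize}
\item Let $v=1/2$, with $\pi$ uniform on $\{1/4,3/4\}$. Then $d_\R=0$ on $(0,2/3)$, so $\Gamma_\R=\Theta(\sqrt T)$.
\item Let $v=1/2$ and $q\ge1$. Give $\pi$ mass $1/2$ on $[1/2,1]$, with density proportional to $|\pi-3/4|^{q-1}$. Put the other half at the point of $[3/8,1/2)$ that makes the bid $3/4$ break even in expectation. Then $|d_\R(z)|=\Theta(|z-2/3|^q)$ on $(0,1)$, so $\omega_\R(\varepsilon)=\Theta(\varepsilon^{1/q})$ for $\varepsilon\le1$. By~\eqref{eq:layer}, $\Gamma_\R=\Theta(\log T)$ for $q=1$, and $\Gamma_\R=\Theta(T^{(1-1/q)/2})$ for $q>1$.\qedhere
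\end{itemize}
\end{proof}

\end{document}
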